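\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\ph}{\varphi}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\hb}{hb}
\DeclareMathOperator{\shb}{shb}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
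\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Hahn--Banach Points and Optimal Qualification Conditions\\
for the Fenchel Conjugate of Set-Valued Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We attach to each convex set-valued mapping two subsets of its domain, the Hahn--Banach points and the strong Hahn--Banach points. In arbitrary locally convex spaces, the sum rule for the Fenchel conjugate holds whenever a Hahn--Banach point of one mapping is a strong Hahn--Banach point of the other. This strictly weakens the relative interior, quasi-relative interior, and polyhedral conditions of Nam, Sandine, Thieu, and Yen. We prove that it is the weakest condition of its kind: apart from one trivial family of mappings, it contains every extension of their quasi-relative interior condition that tests the two mappings separately at a common point. For closed mappings between Fr\'echet spaces, a common Hahn--Banach point also allows the Attouch--Brezis condition to fail in finitely many directions. Chain, intersection, and coderivative rules follow.}

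\section{Introduction}

The representation of the conjugate of a sum of convex functions as an infimal convolution goes back to W.~Fenchel. In $\R^n$ it holds when the relative interiors of the domains meet, and R.~T.~Rockafellar \cite[Theorem~20.1]{R} showed that a polyhedral summand may contribute its whole domain. In infinite dimensions the theory has two branches. One rests on completeness and leads to the theorem of H.~Attouch and H.~Brezis \cite{AB}. The other, developed in \cite{BL,NS,CMNS}, combines the quasi-relative interior with polyhedrality.

N.~M.~Nam, G.~Sandine, N.~N.~Thieu, and N.~D.~Yen \cite{NSTY} carried both branches over to set-valued mappings. They define the Fenchel conjugate $F^*$ of $F\colon X\tto Y$ as the support function of its graph. Their central result \cite[Theorem~5.2]{NSTY} is the sum rule
\begin{equation}\label{sum}
(F_1+F_2)^*(x^*,y^*)=\min\big\{F_1^*(x_1^*,y^*)+F_2^*(x_2^*,y^*)\mid x_1^*+x_2^*=x^*\big\}
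\end{equation}
for convex mappings with intersecting domains, under any of the following conditions:
\begin{enumerate}[label={\rm(\Roman*)}]
\item $\inte(\gph F_1)\ne\emptyset$ and $\inte(\dom F_1)\cap\dom F_2\neq\emptyset$.
\item $F_2$ is polyhedral, and $(\ox,\oy)\in\qri(\gph F_1)$ for some $\ox\in\qri(\dom F_1)\cap\dom F_2$ and $\oy\in Y$.
\item $F_1$ and $F_2$ are polyhedral.
\item $X$ and $Y$ are Banach spaces, the graphs are closed, and $\cone(\dom F_1-\dom F_2)$ is a closed subspace.
\end{enumerate}

Related work treats nearly convex data under interiority conditions \cite{HNY,LMNW}, and coderivatives when one mapping is polyhedral and the other is generalized polyhedral \cite{LNTY}. For lower semicontinuous functions, the sum rule is equivalent to the weak$^*$ closedness of $\epi f_1^*+\epi f_2^*$ \cite{BJ,BW}, a property of the pair that is not checked on each function separately. M.~S.~Scott \cite{S} recently obtained qualification-free rules in $\R^n$. These change the formula, since both functions are first restricted to a suitable affine subspace.

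In this paper we keep formula \eqref{sum} and determine how far (II) and (III) can be weakened. We define sets $\shb F\subset\hb F\subset\dom F$, which depend on $F$ alone and coincide if $\dim X<\infty$. We prove that \eqref{sum} holds whenever
\begin{equation}\label{QC}
\hb F_1\cap\shb F_2\neq\emptyset
\end{equation}
(Theorem~\ref{main}). Neither mapping has to be polyhedral or closed, and the common point may lie on the relative boundary of both domains. Conversely, $\hb F$ consists exactly of the points at which $F$ can play the first role in (II). With a trivial exception, $\shb F$ consists exactly of those at which it can play the second (Theorem~\ref{opt}). Thus the two hypotheses in (II) can be weakened to their limits simultaneously. We also extend (IV) to cones that contain a closed subspace of finite codimension in their span.

Several ideas come from earlier work. The descending chain of subspaces in Lemma~\ref{key} is the facial reduction of \cite{BWo}, in the two-sided form of \cite{S}. What we add is a way to carry the multiplier back up the chain. Maximal pairs of classes were studied by V.~Klee \cite{K68} for separation theorems in $\R^n$, and Hahn--Banach points are dual relatives of his sets without asymptotes \cite{K60}. We also use his ubiquitous cones \cite{K51}. Continuity along a subspace of finite codimension is familiar from quasicontinuous convex functions \cite{MV}.

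Section~2 fixes notation, and Section~3 introduces Hahn--Banach points. Sections~4 and~5 contain the calculus in finite and infinite dimensions. Optimality is proved in Section~6, coderivative rules are derived in Section~7, and Section~8 discusses the scope of the results.

\section{Basic Definitions and Preliminaries}

All spaces $X,Y,Z$ are nontrivial real Hausdorff locally convex spaces. A \emph{subspace} is a linear subspace, not necessarily closed. We call it \emph{cofinite} if it is closed and has finite codimension. We write $\cone A=\{ta\mid t\ge0,\ a\in A\}$. The sets $A^\circ$ and $A^\perp$ consist of those $x^*\in X^*$ that are nonpositive and zero on $A$, respectively. For a convex set $\Omega$, the set $\qri\Omega$ consists of those $x\in\Omega$ for which the closure of $\cone(\Omega-x)$ is a subspace.

A set is \emph{polyhedral} if it is a finite intersection of closed half-spaces. It is \emph{generalized polyhedral} if it is the intersection of a polyhedral set and a closed affine subspace. A mapping is convex, closed, or (generalized) polyhedral if its graph is. We denote by $\delta_\Omega$ the indicator function of $\Omega$, and by $\Delta_\Omega$ the mapping with graph $\Omega\times\{0\}$.

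Convex functions may take the value $-\infty$, and we set $\infty+(-\infty)=\infty$. The \emph{scalarizations} of a convex mapping $F\colon X\tto Y$ are the convex functions
\[
\ph_{F,y^*}(x)=\inf\{-\la y^*,y\ra\mid y\in F(x)\},\qquad y^*\in Y^*.
\]
Each has domain $\dom F$, and
\begin{equation}\label{scal}
\ph_{F,0}=\delta_{\dom F},\qquad F^*(\cdot,y^*)=\ph_{F,y^*}^*,\qquad
\ph_{F_1+F_2,y^*}=\ph_{F_1,y^*}+\ph_{F_2,y^*}.
\end{equation}
A pair $(F_1,F_2)$ with intersecting domains is called \emph{exact} if \eqref{sum} holds for all $(x^*,y^*)$. The inequality $\le$ in \eqref{sum} is always true.

The Mackey topology of $X$ is the topology of uniform convergence on absolutely convex weak$^*$ compact subsets of $X^*$. Its dual is $X^*$. It is finer than the given topology, and equal to it when $X$ is metrizable. The following consequence of the Hahn--Banach theorem will be used often.
\begin{enumerate}[label={\rm(F)}]
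\item Let $N\subset V$ be subspaces of $X$, with $N$ closed and of finite codimension in $V$. A linear functional on $V$ that is continuous on $N$ is the restriction of an element of $X^*$.
\end{enumerate}
We also need two published results.
\begin{enumerate}
\item[(M)] A closed convex cone in a finite-dimensional space is polyhedral if all its linear images are closed \cite{M,K59}.
\item[(RU)] Let $T\colon E\to N$ be a continuous linear operator between Fr\'echet spaces. Let $\Gamma\subset E$ be closed and convex with $\cone T(\Gamma)=N$, and let $e\in\Gamma$ satisfy $Te=0$. Then $T(\Gamma\cap U)$ is a neighborhood of $0$ for every neighborhood $U$ of $e$. This is the Robinson--Ursescu theorem \cite{U,Z}.
\end{enumerate}

The algebraic sandwich theorem below is classical. We include a proof because our functions may be improper.

\begin{lemma}\label{sand}
Let $f,g$ be convex functions on a vector space $V$ with $0\in\dom f\cap\dom g$ and $\cone(\dom f-\dom g)=V$. If $f+g\ge\alpha\in\R$, then there are a linear functional $\lambda$ on $V$ and $\beta\in\R$ such that $f\ge\beta+\lambda$ and $g\ge\alpha-\beta-\lambda$.
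\end{lemma}
\pf The convex function $p(u)=\inf_x\{f(x)+g(x-u)\}$ has an absorbing domain, and $\alpha\le p(0)<\infty$. Hence $p>-\infty$, and $p'(0;\cdot)$ is finite and sublinear. Choose a linear $\lambda\le p'(0;\cdot)$. Then
\[
f(x)+g(x')\ge\alpha+\lambda(x-x')\quad\text{for all }x\in\dom f,\ x'\in\dom g.
\]
It remains to put $\beta=\inf(f-\lambda)$. \h

\section{Hahn--Banach Points: Definition and Basic Properties}

This section introduces the points used in \eqref{QC}, gives criteria for recognizing them, and presents examples.

\begin{definition}
Let $f\colon X\to\oR$ be convex and let $\ox\in\dom f$.
\begin{enumerate}
\item The function $f$ has the \emph{extension property} at $\ox$ along a subspace $S$ if every continuous affine function that minorizes $f$ on $\ox+S$ agrees on $\ox+S$ with a continuous affine function that minorizes $f$ on $X$.
\item The point $\ox$ is a \emph{Hahn--Banach point} of $f$ if this holds along every cofinite subspace.
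\item A Hahn--Banach point $\ox$ is \emph{strong} if $f$ is bounded above on $U\cap(\ox+N)$ for some Mackey neighborhood $U$ of $\ox$ and some cofinite subspace $N$.
\end{enumerate}
A convex mapping $F$ has one of these properties at $\ox$ if all its scalarizations do. The sets of Hahn--Banach points and strong Hahn--Banach points are denoted by $\hb$ and $\shb$.
\end{definition}

Adding a continuous affine function to $f$ does not affect these properties. If $\dim X<\infty$, then $\shb F=\hb F$, since we may take $N=\{0\}$. In all proofs we translate the reference point $\ox$ to the origin.

\begin{lemma}\label{ext}
Let $f$ be convex with $0\in\dom f$, and let $S$ be a subspace such that $V=\cone(\dom f)+S$ is a subspace. If $f\ge\alpha+x^*$ on $S$, then $f\ge\alpha+\lambda$ on $V$ for some linear functional $\lambda$ on $V$ that equals $x^*$ on $S$.
\end{lemma}
\pf Apply Lemma~\ref{sand} on $V$ with $g=\delta_S-x^*$. The resulting inequality $\lambda-x^*\ge\alpha-\beta$ on $S$ forces $\lambda=x^*$ on $S$ and $\beta\ge\alpha$. \h

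The next proposition shows that each of (II) and (III) implies \eqref{QC}.

\begin{proposition}\label{basic}
Let $F\colon X\tto Y$ be convex.
\begin{enumerate}
\item We have $\qri(\dom F)\subset\hb F$.
\item If all finite-dimensional continuous linear images of $\gph F$ are polyhedral, then $\hb F=\dom F$. This applies to every generalized polyhedral mapping.
\item If $F$ is polyhedral, then $\shb F=\dom F$.
\end{enumerate}
\end{proposition}
\pf Let $S$ be cofinite, let $\pi\colon X\to X/S$ be the quotient map, and suppose that $\ph_{F,y^*}\ge\alpha+x^*$ on $S$.

(a) Put $K=\cone(\dom F)$. The convex set $\pi(K)$ is dense in the finite-dimensional subspace $\pi(\overline K)$, so the two are equal. Thus $K+S$ is a subspace, and Lemma~\ref{ext} and (F) give the required extension.

(b) The set $P=\{(\pi x,-\la x^*,x\ra-\la y^*,y\ra)\mid(x,y)\in\gph F\}$ is polyhedral. The linear program $\min\{r\mid(w,r)\in P,\ w=0\}$ is feasible, and its value is at least $\alpha$. A multiplier $\mu\in(X/S)^*$ for the constraint $w=0$ satisfies $r\ge\alpha+\mu(w)$ on $P$. Hence $\ph_{F,y^*}\ge\alpha+x^*+\mu\circ\pi$ on $X$.

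A generalized polyhedral set has the form $\{z\in A\mid Bz\le b\}$, where $A$ is affine and $B$ is linear with values in $\R^m$. Its image under a finite-rank operator $T$ is a projection of the polyhedron $\{(w,v)\in(T,B)(A)\mid v\le b\}$.

(c) Let $\gph F$ be given by finitely many inequalities $\la x_i^*,x\ra+\la y_i^*,y\ra\le c_i$. Then $F$ is constant along the cofinite subspace $\bigcap_i\ker x_i^*$, and (b) applies. \h

In finite dimensions, and for strong points in general, only finitely many subspaces need to be tested. The condition on faces below is analogous to the niceness of cones studied in \cite{P}.

\begin{theorem}\label{faces}
Let $F$ be convex and let $\ox\in\dom F$. Suppose that $K=\cone(\dom F-\ox)$ contains a cofinite subspace $N$, as it does if $\dim X<\infty$ or $\ox\in\shb F$. Then $\ox\in\hb F$ if and only if $K$ is polyhedral and $F$ has the extension property at $\ox$ along the span of each nonempty face of $K$.
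\end{theorem}
\pf Let $0\in\hb F$. The extension property of $\delta_{\dom F}$, applied to linear minorants, gives
\begin{equation}\label{farkas}
(K\cap S)^\circ=K^\circ+S^\perp
\end{equation}
for all cofinite $S$. To prove that $K$ is polyhedral, we pass to $X/N$ and so assume $\dim X<\infty$. If $d\notin K$, then \eqref{farkas} with $S=\R d$ yields $k^*\in K^\circ$ with $\la k^*,d\ra=1$. Hence $K$ is closed. By \eqref{farkas}, the sum of $K^\circ$ with any subspace is closed, so all linear images of $K^\circ$ are closed. By (M), $K^\circ$ is polyhedral, and therefore so is $K$. In the original space, the span of a face contains $N$ and is thus cofinite. This proves necessity.

Conversely, let $S$ be cofinite, and let a scalarization $f$ satisfy $f\ge\alpha+x^*$ on $S$. Let $E$ be the smallest face of $K$ containing $K\cap S$, and put $W=\spn E$, so that $K\cap W=E$. In the finite-dimensional space $X/(N\cap S)$, the image of $K\cap S$ meets the relative interior of the image of $E$. Hence $E+(S\cap W)=W$. Farkas' lemma in the same space gives \eqref{farkas}.

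Apply Lemma~\ref{ext} to $f+\delta_W$ and $S\cap W$, then (F), and then the extension property along $W$. We obtain $v^*\in X^*$ with $f\ge\alpha+v^*$ on $X$ and $v^*=x^*$ on $S\cap W$. Since $K\cap S\subset S\cap W$, equality \eqref{farkas} provides $k^*\in K^\circ$ equal to $x^*-v^*$ on $S$. Then $\alpha+v^*+k^*$ is the required minorant. \h

The following examples exhibit Hahn--Banach points of nonpolyhedral mappings outside the quasi-relative interior of the domain.

\begin{example}\label{strip}{\rm
On $\R^2$ define
\[
f(x,t)=\sup_{p\in\R}\big\{px-(1-t)p^2-tp^4\big\}\quad\text{if }0\le t\le1,
\]
and $f(x,t)=\infty$ otherwise. Then $f(x,0)=x^2/4$ and $f(x,1)=3(|x|/4)^{4/3}$. Let $F$ be the mapping with graph $\epi f$. Its scalarizations are the positive multiples of $f$, the indicator of the strip, and a function equal to $-\infty$ on the strip.

By Theorem~\ref{faces}, to see that $0\in\hb F$ we only need to test the line $t=0$, and only $f$ requires an argument. If $px+\alpha\le x^2/4$ for all $x$, then $\alpha\le-p^2$. Hence $px+\alpha+t(p^2-p^4)$ minorizes $f$.

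This example is not a combination of the classical cases. Suppose that $f=g+q$, where $q$ is polyhedral and $g$ is proper and convex with $0\in\ri(\dom g)$. Then $g(0,-\varepsilon)<\infty$ for some $\varepsilon>0$, and $|q|$ grows at most linearly on the strip. As $|x|\to\infty$, we get the contradiction
\[
\tfrac14x^2-O(|x|)\le g(x,0)\le\tfrac1{1+\varepsilon}\,g(0,-\varepsilon)+\tfrac\varepsilon{1+\varepsilon}\,g\big(\tfrac{1+\varepsilon}\varepsilon x,1\big)\le O(|x|^{4/3}).
\]}
\end{example}

\begin{example}{\rm
Let $B=\{x\in\ell_2\mid\sum_n|x_n|\le1\}$. If $T$ is a continuous finite-rank operator, then $Te_n\to0$. The absolutely convex hull of finitely many of the vectors $Te_n$ is a neighborhood of $0$ in the range of $T$, so it contains $Te_n$ for all large $n$. Thus $T(B)$ is a polytope. By Proposition~\ref{basic}(b), $\hb\Delta_B=B$, although $e_1\notin\qri B$.}
\end{example}

\section{Hahn--Banach Points: Calculus Rules in Finite Dimensions}

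All our calculus rules rest on the next lemma. We state it in general spaces for use in Section~5.

\begin{lemma}\label{key}
Let $f_1,f_2\colon X\to\oR$ be convex, let $\ox\in\dom f_1\cap\dom f_2$, and put $L=\spn(\dom f_1-\dom f_2)$. Let $N\subset L$ be a subspace that is closed and of finite codimension in $L$. Suppose that
\begin{enumerate}
\item for some $c\in\R$, the set $\{f_1\le c\}-\{f_2\le c\}$ contains a neighborhood of $0$ in $N$;
\item either $N=L$ or $\ox\in\hb f_1\cap\hb f_2$.
\end{enumerate}
Then $\inf(f_1+f_2)=\max\{-f_1^*(u^*)-f_2^*(-u^*)\mid u^*\in X^*\}$.
\end{lemma}
\pf The inequality $\ge$ is obvious, so we may assume that $\alpha=\inf(f_1+f_2)$ is finite. With $\ox=0$, the convex cone $K=\cone(\dom f_1-\dom f_2)$ contains $\dom f_1$, $-\dom f_2$, and $N$.

\emph{Step 1: descent.} We construct subspaces $L=S_0\supset\dots\supset S_k\supset N$ such that $S_k\subset K$ and, for each $j$,
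\begin{equation}\label{P}
x_1\in\dom f_1,\ \ x_2\in\dom f_2,\ \ x_1-x_2\in S_j\quad\Longrightarrow\quad x_1,x_2\in S_j.
\end{equation}
This implication holds for $j=0$. Suppose that $S_j$ has been constructed and $S_j\not\subset K$. Since $K+N=K$, the convex cone $(K\cap S_j)/N$ is a proper subset of the finite-dimensional space $S_j/N$. Hence there is a nonzero linear functional $a_j$ on $S_j$ that vanishes on $N$ and is nonpositive on $K\cap S_j$. In particular,
\begin{equation}\label{sign}
a_j\le0\ \text{ on }S_j\cap\dom f_1,\qquad a_j\ge0\ \text{ on }S_j\cap\dom f_2.
\end{equation}
Put $S_{j+1}=\ker a_j$. By \eqref{sign}, it satisfies \eqref{P}. The process stops after at most $\dim(L/N)$ steps.

\emph{Step 2: a multiplier on $S_k$.} By \eqref{P} and the inclusion $S_k\subset K$, Lemma~\ref{sand} applies to the restrictions of $f_1,f_2$ to $S_k$. It gives $\beta\in\R$ and a linear $\lambda$ with $f_1\ge\beta+\lambda$ and $f_2\ge\alpha-\beta-\lambda$ on $S_k$.

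Each $u$ in the neighborhood from (a) can be written as $x_1-x_2$ with $f_i(x_i)\le c$. By \eqref{P} we have $x_1,x_2\in S_k$, and so $\lambda(u)\le2c-\alpha$. Thus $\lambda$ is continuous on $N$. By (F), the following statement holds for $j=k$:
\begin{equation}\label{Q}
\text{there is }u^*\in X^*\text{ with }f_1\ge\beta+u^*\text{ and }f_2\ge\alpha-\beta-u^*\text{ on }S_j.
\end{equation}

\emph{Step 3: ascent.} Let $0\le j<k$ and assume \eqref{Q} for $j+1$. Here $N\ne L$, so $0\in\hb f_1\cap\hb f_2$. By (F), $S_{j+1}=L\cap S$ for some cofinite subspace $S$ of $X$. Both domains lie in $L$, so a minorant on $S_{j+1}$ is also a minorant on $S$. Extending the two minorants separately, we find $u_1^*,u_2^*\in X^*$ with
\[
f_1\ge\beta+u_1^*\ \text{ and }\ f_2\ge\alpha-\beta+u_2^*\ \text{ on }X,\qquad u_1^*+u_2^*=0\ \text{ on }S_{j+1}.
\]
Therefore $u_1^*+u_2^*=ta_j$ on $S_j$ for some $t\in\R$. If $t\le0$, then \eqref{sign} gives $-u_2^*\le u_1^*$ on $S_j\cap\dom f_1$, and \eqref{Q} holds with $u^*=-u_2^*$. If $t>0$, then \eqref{sign} gives $-u_1^*\le u_2^*$ on $S_j\cap\dom f_2$, and \eqref{Q} holds with $u^*=u_1^*$.

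By induction, \eqref{Q} holds on $S_0=L$, and hence on $X$. This gives $f_1^*(u^*)+f_2^*(-u^*)\le-\alpha$. \h

We can now prove the finite-dimensional sum rule.

\begin{theorem}\label{fd}
If $F_1,F_2\colon\R^n\tto Y$ are convex and $\hb F_1\cap\hb F_2\ne\emptyset$, then $(F_1,F_2)$ is exact.
\end{theorem}
\pf Apply Lemma~\ref{key} to $f_1=\ph_{F_1,y^*}-x^*$ and $f_2=\ph_{F_2,y^*}$ with $N=\{0\}$, and use \eqref{scal}. \h

By Proposition~\ref{basic}, this statement contains all three cases of \cite[Theorem~4.4]{NSTY}. It also covers the mapping $F$ of Example~\ref{strip} paired with $(x,t)\mapsto F(x,-t)$. Neither of these mappings is polyhedral, and their domains are properly separated.

For the converse results, we record what exactness says about a single mapping.

\begin{lemma}\label{test}
Let $C$ be a convex cone whose closure is a subspace, with $0\in C\cap\dom F$. Suppose that $(F,G)$ is exact and $\ph_{G,y^*}=\delta_C$. If $\ph_{F,y^*}\ge\alpha+x^*$ on $C$, then $\ph_{F,y^*}\ge\alpha+u^*$ on $X$ for some $u^*\in X^*$ that equals $x^*$ on $\overline C$.
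\end{lemma}
\pf We have $(F+G)^*(x^*,y^*)\le-\alpha$ and $G^*(\cdot,y^*)=\delta_{C^\perp}$. By exactness, $F^*(u^*,y^*)\le-\alpha$ for some $u^*\in x^*+C^\perp$. \h

\begin{corollary}
Let $Q$ assign to each convex $F\colon\R^n\tto Y$ a set $Q(F)$ with $\ri(\dom F)\subset Q(F)\subset\dom F$. The condition $Q(F_1)\cap Q(F_2)\ne\emptyset$ implies exactness for all pairs if and only if $Q(F)\subset\hb F$ for all $F$.
\end{corollary}
\pf Sufficiency is Theorem~\ref{fd}. For necessity, let $\ox\in Q(F)$. For every subspace $S$ we have $\ox\in Q(\Delta_{\ox+S})$, so $(F,\Delta_{\ox+S})$ is exact. Now apply Lemma~\ref{test}. \h

\section{Hahn--Banach Points: Calculus Rules in Infinite Dimensions}

We now return to arbitrary locally convex spaces and begin with functions.

\begin{theorem}\label{fun}
Let $f_1,f_2\colon X\to\oR$ be convex and let $\ox\in\hb f_1\cap\shb f_2$. Then
\begin{equation}\label{conv}
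(f_1+f_2)^*(x^*)=\min\{f_1^*(x_1^*)+f_2^*(x_2^*)\mid x_1^*+x_2^*=x^*\}\quad\text{for all }x^*\in X^*.
\end{equation}
Moreover, $\ox\in\hb(f_1+f_2)$.
\end{theorem}
\pf Give $X$ its Mackey topology. This changes neither $X^*$ nor the Hahn--Banach points. Choose a real $c\ge f_1(0)$ and a cofinite $N$ such that $f_2\le c$ on a neighborhood $U$ of $0$ in $N$. Then $\{f_1-x^*\le c\}-\{f_2\le c\}$ contains $-U$. So Lemma~\ref{key} applies to $f_1-x^*$ and $f_2$, and it gives \eqref{conv}.

Let $S$ be cofinite. We claim that $0\in\hb(f_1+\delta_S)$. Suppose that $f_1+\delta_S\ge\gamma+v^*$ on a cofinite $S'$. Then $f_1\ge\gamma+v^*+w^*$ on $X$ for some $w^*\in(S\cap S')^\perp=S^\perp+(S')^\perp$. Dropping the summand of $w^*$ that lies in $S^\perp$ proves the claim.

Now let $f_1+f_2\ge\alpha+x^*$ on $S$. Formula \eqref{conv} for $f_1+\delta_S$ and $f_2$ yields $\beta\in\R$ and $x_1^*+x_2^*=x^*$ such that $f_1\ge\beta+x_1^*$ on $S$ and $f_2\ge\alpha-\beta+x_2^*$ on $X$. Extending the first minorant and adding the second proves the last assertion. \h

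The following conditions serve for the sum, chain, and intersection rules alike.

\begin{definition}\label{qual}
Convex mappings $F_i\colon X\tto Y_i$, $i=1,2$, with intersecting domains form a \emph{qualified pair} if, possibly after interchanging them, one of the following holds:
\begin{enumerate}
\item $\hb F_1\cap\shb F_2\ne\emptyset$.
\item $X,Y_1,Y_2$ are Fr\'echet spaces, both mappings are closed, and $K=\cone(\dom F_1-\dom F_2)$ contains a closed subspace $N$ of finite codimension in $\spn K$. In addition, either $K=N$ or $\hb F_1\cap\hb F_2\ne\emptyset$.
\item Each scalarization of $F_1$ is bounded above near some point of $\dom F_2$.
\end{enumerate}
\end{definition}

Conditions (II) and (III) imply (a), and (IV) implies (b). Condition (I) implies (c), because a convex function that is bounded above on a nonempty open set is bounded above near each interior point of its domain. Case (c) and the alternative $K=N$ in (b) are of classical type; see \cite[Section~2.8]{Z}.

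\begin{lemma}\label{pair}
If $(F_1,F_2)$ is qualified, then \eqref{conv} holds for $f_i=\ph_{F_i,y_i^*}$ and all $y_i^*\in Y_i^*$.
\end{lemma}
\pf Case (a) is Theorem~\ref{fun}. In case (c), apply Lemma~\ref{key} to $f_1-x^*$ and $f_2$ with $N=L=X$.

In case (b), let $E$ be the Fr\'echet space of all $(x_1,y_1,x_2,y_2)$ with $x_1-x_2\in N$. Let $T\colon E\to N$ send such a point to $x_1-x_2$, and put $\Gamma=E\cap(\gph F_1\times\gph F_2)$. Then $\cone T(\Gamma)=N$. Fix $e\in\Gamma$ with $Te=0$. For large $c$, the open subset $U$ of $E$ defined by
\[
-\la x^*,x_1\ra-\la y_1^*,y_1\ra<c,\qquad-\la y_2^*,y_2\ra<c
\]
contains $e$. By (RU), $T(\Gamma\cap U)$ is a neighborhood of $0$ in $N$. It lies in $\{f_1-x^*\le c\}-\{f_2\le c\}$, so Lemma~\ref{key} applies again. \h

We arrive at our first main result.

\begin{theorem}\label{main}
Every qualified pair $F_1,F_2\colon X\tto Y$ satisfies the sum rule \eqref{sum} for all $(x^*,y^*)$. Moreover, if $F_1,\dots,F_m\colon X\tto Y$ are convex and $\hb F_1\cap\shb F_2\cap\dots\cap\shb F_m\ne\emptyset$, then
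\[
(F_1+\dots+F_m)^*(x^*,y^*)=\min\Big\{\sum_{i=1}^mF_i^*(x_i^*,y^*)\ \Big|\ \sum_{i=1}^mx_i^*=x^*\Big\}.
\]
\end{theorem}
\pf The first assertion follows from \eqref{scal} and Lemma~\ref{pair} with $y_1^*=y_2^*=y^*$. The second follows by induction from the two assertions of Theorem~\ref{fun}. \h

The same lemma gives chain and intersection rules.

\begin{theorem}\label{chain}
\begin{enumerate}
\item Let $F\colon X\tto Y$ and $G\colon Y\tto Z$ be convex. If $(F^{-1},G)$ is qualified, then for all $(x^*,z^*)$,
\[
(G\circ F)^*(x^*,z^*)=\min\{F^*(x^*,v^*)+G^*(-v^*,z^*)\mid v^*\in Y^*\}.
\]
\item Let $F_1,F_2\colon X\tto Y$ be convex. If the mappings $\Delta_{\gph F_i}\colon X\times Y\tto\R$ form a qualified pair, then $(F_1\cap F_2)^*$ is the infimal convolution of $F_1^*$ and $F_2^*$, and the infimum is attained.
\end{enumerate}
\end{theorem}
\pf (a) Put $f_1=\ph_{F^{-1},x^*}$ and $f_2=\ph_{G,z^*}$. Then $f_1^*=F^*(x^*,\cdot)$, $f_2^*=G^*(\cdot,z^*)$, and $(f_1+f_2)^*(0)=(G\circ F)^*(x^*,z^*)$. Apply Lemma~\ref{pair}.

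(b) Apply Lemma~\ref{pair} with $f_i=\delta_{\gph F_i}$. \h

The rules in \cite{LNTY} require one of two generalized polyhedral mappings to be polyhedral. In Fr\'echet spaces a weaker assumption suffices.

\begin{corollary}
Let $F_1,F_2\colon X\tto Y$ be generalized polyhedral mappings between Fr\'echet spaces. If their domains meet and $L=\spn(\dom F_1-\dom F_2)$ is closed, then $(F_1,F_2)$ is exact.
\end{corollary}
\pf Write $\gph F_i=\{z\in A_i\mid B_iz\le b_i\}$, where $A_i$ is a closed affine subspace parallel to $V_i$ and $B_i$ is continuous and linear with values in $\R^{m_i}$. The graph is invariant under translations by $Z_i=V_i\cap\ker B_i$, which has finite codimension in $V_i$. Hence
\[
N=\{x_1-x_2\mid(x_i,y_i)\in Z_i,\ i=1,2\}
\]
lies in $\dom F_1-\dom F_2$ and has finite codimension in $L$. It is the range of a continuous linear operator between the Fr\'echet spaces $Z_1\times Z_2$ and $L$. By the open mapping theorem, such a range is closed when its codimension is finite. Proposition~\ref{basic}(b) now shows that Definition~\ref{qual}(b) is satisfied. \h

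A common Hahn--Banach point alone is not enough in infinite dimensions. Let $M_1,M_2$ be closed subspaces of $\ell_2$ with nonclosed sum. Then $0\in\hb\Delta_{M_1}\cap\hb\Delta_{M_2}$. The pair is not exact, because $M_1^\perp+M_2^\perp$ is not closed and so differs from $(M_1\cap M_2)^\perp$.

\section{Optimality of the Qualification Condition}

We call $F$ \emph{trivial} if its domain is a single point $\ox$ and $F(\ox)$ is dense in $Y$. Such a mapping forms an exact pair with every $G$ whose domain contains $\ox$. Indeed, both sides of \eqref{sum} equal $\infty$ if $y^*\ne0$, and both equal $\la x^*,\ox\ra$ if $y^*=0$.

Our second main result identifies the mappings that can play each of the two roles in (II).

\begin{theorem}\label{opt}
Let $F\colon X\tto Y$ be convex and let $\ox\in\dom F$.
\begin{enumerate}
\item We have $\ox\in\hb F$ if and only if $(F,G)$ is exact for every polyhedral $G\colon X\tto Y$ with $\ox\in\dom G$.
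\item Suppose that $F$ is not trivial. Then $\ox\in\shb F$ if and only if $(F,G)$ is exact for every convex $G\colon X\tto Y$ such that $\ox\in\qri(\dom G)$ and $(\ox,\oy)\in\qri(\gph G)$ for some $\oy$.
\end{enumerate}
\end{theorem}
\pf Both ``only if'' parts follow from Proposition~\ref{basic} and Theorem~\ref{main}. For the converse in (a), fix $y^*$ and a cofinite $S$. Apply Lemma~\ref{test} to the polyhedral mapping $G$ with graph $S\times\{y\mid\la y^*,y\ra\le0\}$.

We turn to the converse in (b). Put $K=\cone(\dom F)$ and $M=K\cap(-K)$. Let $C\ni0$ be any convex cone whose closure is a subspace. Then $G=\Delta_C$ is admissible, so Lemma~\ref{test} gives, for every scalarization $f$ of $F$,
\begin{equation}\label{T}
f\ge\alpha+x^*\text{ on }C\ \Longrightarrow\ f\ge\alpha+u^*\text{ on }X\text{ for some }u^*\in x^*+C^\perp.
\end{equation}
In particular, $0\in\hb F$. Taking $f=\delta_{\dom F}$ and $\alpha=0$, we obtain
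\begin{equation}\label{T0}
x^*\le0\text{ on }K\cap C\ \Longrightarrow\ \text{some }k^*\in K^\circ\text{ equals }x^*\text{ on }\overline C.
\end{equation}
If $d\notin K$, then \eqref{T0} with $C=\R d$ gives $k^*\in K^\circ$ with $\la k^*,d\ra=1$. Hence $K$ and $M$ are closed.

\emph{Step 1: $M$ has finite codimension in $\spn K$.} Suppose not, and choose $k_1,k_2,\ldots\in K$ linearly independent modulo $M$. Put $V_n=\spn\{k_1,\dots,k_n\}$ and $K_n=K\cap V_n$. The cone $K_n$ is closed and pointed, so it has a compact convex base. Hence the set $P_n$ of linear functionals on $V_n$ that are positive on $K_n\setminus\{0\}$ is nonempty, open, and convex.

Every $a\in P_n$ extends to a member of $P_{n+1}$. Indeed, the subspace $\ker a$ misses a compact base of $K_{n+1}$. Strict separation gives a member of $P_{n+1}$ that vanishes on $\ker a$, and its restriction to $V_n$ is a positive multiple of $a$.

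The values at $k_{n+1}$ of all such extensions of $a$ form a nonempty open interval in $(0,\infty)$. The extension given by the left endpoint is nonnegative on $K_{n+1}$ but is not in $P_{n+1}$. So it vanishes at some $z_n\in K_{n+1}\setminus\{0\}$. Thus $a$ has extensions in $P_{n+1}$ that are arbitrarily small at $z_n$.

Start with $a,b\in P_1$. At stage $n$, extend $b$ to any member of $P_{n+1}$, and then extend $a$ to a member of $P_{n+1}$ with $n\,a(z_n)<b(z_n)$. We obtain linear functionals $a,b$ on $V=\bigcup_nV_n$ that are positive on $(K\cap V)\setminus\{0\}$, and $b/a$ is unbounded on this set.

Apply \eqref{T0} with $C=\ker b\subset V$, which meets $K$ only at $0$, and with any $x^*$ satisfying $\la x^*,k_1\ra=1$. The functional $x^*-k^*$ vanishes on $\ker b$ and is positive at $k_1$. Hence $b$ is the restriction of some $b^*\in X^*$. Now apply \eqref{T0} with $C=\ker a$ and $x^*=b^*$. The resulting $k^*\in K^\circ$ equals $b-sa$ on $V$ for some $s\in\R$. So $b\le sa$ on $K\cap V$, a contradiction.

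\emph{Step 2: $\spn K$ has finite codimension in $X$.} For a linearly independent sequence $(e_n)_{n\ge1}$, let $C$ consist of $0$ and all finite combinations of the $e_n$ whose last nonzero coefficient is positive. This is a convex cone with $C\cap(-C)=\{0\}$. If $x\in\spn\{e_1,\dots,e_n\}$, then $x+\varepsilon e_{n+1}\in C$ for all $\varepsilon>0$. So $\overline C$ is a subspace.

Suppose that $\spn K$ has infinite codimension, and first let $K\ne\{0\}$. Choose $d\in K\setminus\{0\}$, put $e_1=-d$, and take $e_2,e_3,\dots$ linearly independent modulo $\spn K$. Then $K\cap C\subset\cone\{-d\}$. Applying \eqref{T0} to any $x^*$ with $\la x^*,d\ra=1$ gives $k^*\in K^\circ$ with $\la k^*,d\ra=1$. This is impossible because $d\in K$.

Now let $K=\{0\}$. Since $F$ is not trivial, there is $y^*\ne0$ for which $\sigma=\sup\{\la y^*,y\ra\mid y\in F(0)\}$ is finite. Choose $\hat y$ with $\la y^*,\hat y\ra=1$. Take any cone $C$ as above, and define $G$ with domain $C$ by
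\[
G(0)=\{r\hat y\mid r\le0\},\qquad G(x)=\{r\hat y\mid r\le1\}\quad\text{for }x\in C\setminus\{0\}.
\]
This mapping is convex because $0$ is an extreme point of $C$. It is admissible because the closure of $\cone(\gph G)$ is the subspace $\overline C\times\R\hat y$. We have $(F+G)^*(0,y^*)=\sigma$, whereas $F^*(u^*,y^*)+G^*(-u^*,y^*)\ge\sigma+1$ for every $u^*$. This contradicts exactness.

Steps 1 and 2 show that $M$ is cofinite.

\emph{Step 3: boundedness along $M$.} Let $f$ be a scalarization with $f(0)$ finite. By \eqref{T} with $C=\{0\}$, it has a subgradient at $0$. After subtracting a continuous affine function, which preserves \eqref{T}, we may assume that $f\ge0=f(0)$.

The convex set $A=\{x\in M\mid f(x)\le1\}$ is absorbing in $M$. By convexity, its gauge $p$ satisfies $p\le\max\{1,f\}\le1+f$ on $M$. Let $\Lambda$ be the set of all linear functionals $\lambda\le p$ on $M$. It is convex and compact for pointwise convergence, and $p=\max_{\lambda\in\Lambda}\lambda$.

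Suppose that some $\lambda\in\Lambda$ is discontinuous. For any $x^*\in X^*$, the subspace $C=\{x\in M\mid\lambda(x)=\la x^*,x\ra\}$ is then dense in $M$, and $f\ge x^*-1$ on $C$. By \eqref{T}, $f\ge x^*-1$ on $M$. Thus every $x^*\in X^*$ is at most $2$ on $A$. This forces $A=\{0\}$ and hence $M=\{0\}$, contradicting the discontinuity of $\lambda$. So all members of $\Lambda$ are continuous.

Let $\Pi$ be a continuous projection of $X$ onto $M$. The convex hull $B$ of $\{\pm\lambda\circ\Pi\mid\lambda\in\Lambda\}$ is an absolutely convex weak$^*$ compact subset of $X^*$. Hence
\[
U=\{x\in X\mid\la u^*,x\ra\le1/2\text{ for all }u^*\in B\}
\]
is a Mackey neighborhood of $0$. On $U\cap M$ we have $p\le1/2$, and so $f\le1$.

Applied to $f=\delta_{\dom F}$, this shows that $\dom F$ contains a Mackey neighborhood of $0$ relative to $M$. Finally, a scalarization with $f(0)=-\infty$ equals $-\infty$ on $\frac12\dom F$, so it too is bounded above on such a neighborhood. Therefore $0\in\shb F$. \h

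It follows that \eqref{QC} contains every extension of (II) that tests the two mappings separately at a common point.

\begin{corollary}\label{greatest}
Let $Q_1,Q_2$ assign to each convex mapping $X\tto Y$ subsets of its domain. Suppose that $Q_1(F)$ contains every $\ox\in\qri(\dom F)$ for which some $(\ox,\oy)$ lies in $\qri(\gph F)$, and that $Q_2(F)=\dom F$ for polyhedral $F$. Then the following are equivalent:
\begin{enumerate}
\item Every pair with $Q_1(F_1)\cap Q_2(F_2)\ne\emptyset$ is exact.
\item $Q_1(F)\subset\hb F$ for every $F$, and $Q_2(F)\subset\shb F$ for every nontrivial $F$.
\end{enumerate}
\end{corollary}
\pf Theorem~\ref{opt} shows that (a) implies (b). The converse follows from Theorem~\ref{main} and the observation on trivial mappings. \h

\section{Consequences for Convex Generalized Differentiation}

We pass from conjugates to coderivatives by the method of \cite[Section~6]{NSTY}. For a convex mapping $F$ and $(\ox,\oy)\in\gph F$, we always have
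\begin{equation}\label{young}
F^*(x^*,-y^*)\ge\la x^*,\ox\ra-\la y^*,\oy\ra.
\end{equation}
The coderivative $D^*F(\ox,\oy)(y^*)$ is the set of those $x^*$ for which equality holds.

\begin{theorem}
\begin{enumerate}
\item If $F_1,F_2\colon X\tto Y$ form a qualified pair and $\oy_i\in F_i(\ox)$, then for all $y^*\in Y^*$,
\[
D^*(F_1+F_2)(\ox,\oy_1+\oy_2)(y^*)=D^*F_1(\ox,\oy_1)(y^*)+D^*F_2(\ox,\oy_2)(y^*).
\]
\item If $(F^{-1},G)$ is qualified, $\oy\in F(\ox)$, and $\oz\in G(\oy)$, then
\[
D^*(G\circ F)(\ox,\oz)=D^*F(\ox,\oy)\circ D^*G(\oy,\oz).
\]
\end{enumerate}
\end{theorem}
\pf The inclusions $\supset$ follow from \eqref{young} and the inequalities $\le$ in the conjugate rules. For $x^*$ in the left-hand side of (a), choose a minimizing decomposition $x^*=x_1^*+x_2^*$ in \eqref{sum} at $(x^*,-y^*)$. The inequalities \eqref{young} for $F_1$ and $F_2$ then add up to an equality, so both are equalities. The same argument with Theorem~\ref{chain}(a) proves (b). \h

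In the same way, Theorem~\ref{fun} gives $\partial(f_1+f_2)=\partial f_1+\partial f_2$ for proper convex functions with $\hb f_1\cap\shb f_2\ne\emptyset$. For a function, the indicator of the domain is not tested, so the cone in Theorem~\ref{faces} need not be polyhedral.

For instance, let $f(x,t)=x^2/t$ for $t>0$, let $f(0,0)=0$, and let $f=\infty$ elsewhere. Then $0\in\hb f$. Indeed, a minorant $px+\alpha$ on the line $t=0$ extends to $px+\alpha-p^2t/4$. The other lines are covered by Lemma~\ref{ext}, and the zero subspace is covered by the inequality $f\ge0$.

\section{Concluding Remarks}

Theorem~\ref{main} contains all the cases of the sum rule in \cite{NSTY}, and Corollary~\ref{greatest} shows that \eqref{QC} is the weakest condition of its form that extends (II). This optimality concerns conditions imposed on the two mappings separately. A particular pair may be exact without satisfying \eqref{QC}.

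The test mappings in Theorem~\ref{opt}(b) need not be closed, as (II) allows. We do not know whether closed test mappings suffice when $F$ is a closed mapping between Banach spaces.

\begin{thebibliography}{99}\small
\bibitem{AB} H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in: \emph{Aspects of Mathematics and its Applications}, North-Holland, 1986, 125--133.
\bibitem{BL} J. M. Borwein, A. S. Lewis, Partially finite convex programming, Part I, \emph{Math. Program.} 57 (1992), 15--48.
\bibitem{BWo} J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.
\bibitem{BW} R. I. Bo\c t, G. Wanka, A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces, \emph{Nonlinear Anal.} 64 (2006), 2787--2804.
\bibitem{BJ} R. S. Burachik, V. Jeyakumar, A dual condition for the convex subdifferential sum formula with applications, \emph{J. Convex Anal.} 12 (2005), 279--290.
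\bibitem{CMNS} D. V. Cuong, B. S. Mordukhovich, N. M. Nam, G. Sandine, Generalized differentiation and duality in infinite dimensions under polyhedral convexity, arXiv:2106.15777.
\bibitem{HNY} N. Q. Huy, N. M. Nam, N. D. Yen, Nearly convex optimal value functions and some related topics, arXiv:2303.07793.
\bibitem{K51} V. Klee, Convex sets in linear spaces, \emph{Duke Math. J.} 18 (1951), 443--466.
\bibitem{K59} V. Klee, Some characterizations of convex polyhedra, \emph{Acta Math.} 102 (1959), 79--107.
\bibitem{K60} V. Klee, Asymptotes and projections of convex sets, \emph{Math. Scand.} 8 (1960), 356--362.
\bibitem{K68} V. Klee, Maximal separation theorems for convex sets, \emph{Trans. Amer. Math. Soc.} 134 (1968), 133--147.
\bibitem{LMNW} V. S. T. Long, B. S. Mordukhovich, N. M. Nam, L. White, Qualitative and generalized differentiation properties of optimal value functions with applications to duality, arXiv:2507.07377.
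\bibitem{LNTY} N. N. Luan, N. M. Nam, N. N. Thieu, N. D. Yen, Relationships between polyhedral convex sets and generalized polyhedral convex sets, arXiv:2212.12100.
\bibitem{M} H. Mirkil, New characterizations of polyhedral cones, \emph{Canad. J. Math.} 9 (1957), 1--4.
\bibitem{MV} M. Moussaoui, M. Volle, Quasicontinuity and united functions in convex duality theory, \emph{Comm. Appl. Nonlinear Anal.} 4 (1997), 73--89.
\bibitem{NSTY} N. M. Nam, G. Sandine, N. N. Thieu, N. D. Yen, Fenchel conjugate of set-valued mappings, arXiv:2305.17612.
\bibitem{NS} K. F. Ng, W. Song, Fenchel duality in infinite-dimensional setting and its applications, \emph{Nonlinear Anal.} 55 (2003), 845--858.
\bibitem{P} G. Pataki, On the closedness of the linear image of a closed convex cone, \emph{Math. Oper. Res.} 32 (2007), 395--412.
\bibitem{R} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
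\bibitem{S} M. S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.
\bibitem{U} C. Ursescu, Multifunctions with convex closed graph, \emph{Czechoslovak Math. J.} 25 (1975), 438--441.
\bibitem{Z} C. Z\u alinescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.
\end{thebibliography}
\end{document}
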